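\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\cE{\mathbb{E}}
\def\P{{\mathcal P}}
\def\sX{{\mathsf X}}
\def\sY{{\mathsf Y}}
\def\sU{{\mathsf U}}
\def\sS{{\mathsf S}}
\def\by{{\bf y}}
\def\bu{{\bf u}}
\def\wto{\rightharpoonup^*}

\begin{document}

\title[Common Information and Existence of Optimal Team Policies]{Common Information and Existence of Optimal Team Policies: An Exact Criterion for Ambiguously Shared and Analytic Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which static information structures admit a team-optimal policy for every cost that is measurable in the state and lower semi-continuous on compact action spaces. We answer this for teams in which each agent reads a shared signal up to countably many alternatives, and the observations are dominated given that signal or satisfy a weaker compactness condition. Optimal policies exist for all costs if and only if the agents can agree on one reading, and in that case the common information approach produces them. Otherwise existence fails already for binary actions. The necessity part requires neither domination nor compactness.

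We then show that this class contains two-agent teams with noiseless real-analytic observations of a state with a density, provided that the observation maps are generically submersions and satisfy a consistency condition. That condition is automatic for scalar observations and for connected fibres. Larger teams are covered under an additional bracket condition. For a positive density, the criterion becomes the following: outside a null set, the common knowledge partition is generated by a random variable. The joint law of the observations may be singular, even given the common information.
\end{abstract}

\maketitle

\section{Introduction}

A team, in the sense of Marschak \cite{Mar55} and Radner \cite{Rad62}, is a group of agents who minimize one cost on the basis of different observations. When the observations are continuous and the cost is not convex, the minimum need not be attained. A minimizing sequence of policies can oscillate. If two agents oscillate in step, the limits of their individual policies lose the coordination that made the sequence good.

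The standard hypothesis against this behavior is \emph{domination}: the joint law of the observations has a density with respect to a product measure. It was used for games by Milgrom and Weber \cite{MiWe85}, and it underlies the existence theorems for nonconvex teams in \cite{GYBL15,YuSa17,Sal20,Yuk20}; see \cite{SaYu22} for a survey. Domination fails as soon as two agents share a continuous observation, and an example in \cite{GYBL15} shows that the cost can then be discontinuous in the policies. Saldi \cite{Sal23} overcame this for an observation $x_0$ shared by all agents. He carried the common information approach of \cite{NMT13} over to Polish spaces: a coordinator who sees $x_0$ solves a dominated problem for each of its values.

These are sufficient conditions, and they leave two questions. First, what happens when the sharing is imperfect, or when the observations are noiseless nonlinear functions of the state, so that no conditioning restores domination? Second, if the common information approach fails, is this a defect of the method, or do optimal policies really fail to exist? We answer both questions for the models described below. Call an information structure \emph{solvable} if it admits an optimal policy for every cost that is Borel and lower semi-continuous on compact action spaces.

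Suppose that the agents have readings of a signal which lie in one class of a Borel equivalence relation with countable classes. The readings might differ by an unknown delay, a phase ambiguity, or finitely many bit errors. Theorem~\ref{necessity} states that in any solvable structure the agents can agree, without communication, on one point of that class. Nothing is assumed about the rest of their information. Suppose in addition that the observations are dominated given the signal, or more generally that products of policies pass to weak$^*$ limits given the signal. Then Theorem~\ref{main} shows that three properties are equivalent: solvability, the possibility of such an agreement, and the applicability of the common information approach. Within this class, therefore, no other method can prove existence for all costs where that approach fails.

We next consider observations $y_i=h_i(x)$, where $x$ has a density on a connected manifold and the $h_i$ are real-analytic and generically submersions. Here no shared signal is given in advance. We construct one from the Lie algebra generated by the vector fields tangent to the fibres of the $h_i$. The construction requires a consistency condition, which holds for instance for scalar observations and for connected fibres. For three or more agents we also exclude local sharing within subgroups. Under these conditions Theorem~\ref{analytic} gives, for a positive density, a geometric criterion:
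\begin{quote}
the team is solvable if and only if its common knowledge partition, in the sense of Aumann \cite{Aum76}, is generated by a random variable outside a null set.
\end{quote}
For example, vehicles in a planar convoy with fixed spacing, each observing its own position, form a solvable team although their observations are not dominated. Two range sensors tracking a point on a circle form a solvable team exactly when the angle between them is a rational multiple of $\pi$. The criterion also decides existence for dynamic teams with transition densities and one-step delayed sharing (Theorem~\ref{dynamic}).

Apart from \cite{Sal23}, the closest earlier work is that of Hellman and Levy \cite{HeLe17}, to whom we owe the idea of relating existence to the measurability of common knowledge. They treat Bayesian games with purely atomic beliefs and prove that equilibria exist when the common knowledge relation is smooth. For each non-smooth relation they construct a type space and a game with no equilibrium. Our converse keeps the given information structure and uses a common cost, and our beliefs need not be atomic. Two techniques are also borrowed. The link between non-closed groups of coboundaries and almost invariant sets is classical in ergodic theory \cite{Sch80}. Lemma~\ref{radon} is a qualitative form of the smoothing theorem for Radon transforms in \cite{CNSW99}, and we prove it by the iteration method used there.

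\subsection{Notation and Conventions}

All measurable spaces are standard Borel, and $\P(\mathsf E)$ is the set of probability measures on $\mathsf E$. We write $\mu(\,\cdot\,|z)$ for a regular conditional distribution given a random variable $z$, and $\wto$ for weak$^*$ convergence in $L_\infty$. An equivalence relation is \emph{countable} if its classes are countable. Manifolds are second countable. We use three known theorems.
\begin{itemize}
\item[(T1)] A Borel subset of $A\times B$ with countable sections over $A$ is a countable union of graphs of Borel maps with Borel domains \cite[Theorem 18.10]{Kec95}.
\item[(T2)] Let $\Theta$ be a compact metric space, and let $D\subset A\times\Theta$ be Borel with nonempty compact sections. If $F:D\to[0,\infty]$ is Borel and lower semi-continuous on each section, then it has a Borel minimizer $A\to\Theta$. In particular, its minimum is Borel \cite[Corollary 1]{BrPu73}.
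\item[(T3)] A continuous homomorphism from a Polish group onto a Polish group is open \cite[Theorem 1.2.6]{BeKe96}.
\end{itemize}

\section{Model for Static Teams}

An \emph{information structure} consists of a probability space $(\sX,\mu)$ and Borel maps $h_i:\sX\to\sY_i$, $i=1,\ldots,N$, where $N\geq2$. Agent~$i$ observes $y_i=h_i(x)$. All noise variables are included in the state $x$. A function on $\sY_i$ is also regarded as a random variable, by evaluating it at $y_i$.

An \emph{admissible cost} consists of compact metric action spaces $\sU_i$ and a Borel function $c:\sX\times\sU\to[0,\infty]$, where $\sU=\prod_i\sU_i$, such that $c(x,\,\cdot\,)$ is lower semi-continuous for every $x$. A policy $\underline\gamma=(\gamma_1,\ldots,\gamma_N)$ consists of stochastic kernels $\gamma_i$ from $\sY_i$ to $\sU_i$. Its cost is
\[
J(\underline\gamma)\triangleq\int_\sX\int_\sU c(x,\bu)\prod_{i=1}^N\gamma_i(h_i(x))(du_i)\,\mu(dx).
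\]

\begin{definition}
The information structure is \emph{solvable} if $J$ attains its infimum for every admissible cost.
\end{definition}

\begin{remark}\label{basic}
Write $\gamma_i(y)$ as the law of $f_i(y,r_i)$, with $r_i$ uniform on $[0,1]$. By Fubini's theorem, some value of $(r_1,\ldots,r_N)$ gives a deterministic policy of cost at most $J(\underline\gamma)$. Hence optimal policies can be taken deterministic. Solvability also covers locally compact Polish action spaces when each $c(x,\,\cdot\,)$ has compact sublevel sets: add a point at infinity to each $\sU_i$ and give it infinite cost.
\end{remark}

Our negative results use only \emph{parity costs}. These have $\sU_i=\{\pm1\}$ and
\begin{equation}\label{parity}
c(x,\bu)=1_E(x)\,1\{(u_1u_2,\ldots,u_1u_N)\neq\sigma(x)\},
\end{equation}
where $E\subset\sX$ and $\sigma:\sX\to\{\pm1\}^{N-1}$ are Borel.

A random variable is \emph{common} if, for every $i$, it is almost surely a Borel function of $y_i$. The next definition describes information that is common only up to a countable ambiguity.

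\begin{definition}
Let $R$ be a countable Borel equivalence relation on a space $\sS$. Borel maps $s_i:\sY_i\to\sS$ are \emph{readings} if $s_1(y_1),\ldots,s_N(y_N)$ almost surely lie in one class of $R$. The readings are \emph{reconcilable on} a Borel set $E\subset\sX$ if there are Borel maps $t_i:\sY_i\to\sS$ such that
\[
t_i(y)\,R\,s_i(y)\ \text{ for all }y\in\sY_i,\qquad t_1(y_1)=\cdots=t_N(y_N)\ \text{ a.e.\ on }E.
\]
They are \emph{reconcilable} if this holds with $E=\sX$.
\end{definition}

\section{Weak$^*$ Limits of Products}

In this section we isolate the consequence of domination that the coordinator needs. For a finite measure $\nu$ on $\sX$, let $\nu_i$ be its image under $h_i$.

\begin{definition}
The measure $\nu$ is \emph{multiplicative} if the following holds. Whenever $\phi_{i,k}$ and $\phi_i$ are uniformly bounded Borel functions with $\phi_{i,k}\wto\phi_i$ in $L_\infty(\nu_i)$ for every $i$, we have
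\[
\prod_{i=1}^N\phi_{i,k}\circ h_i\ \wto\ \prod_{i=1}^N\phi_i\circ h_i\quad\text{in }L_\infty(\nu).
\]
\end{definition}

By conditioning the test function on $y_i$, we see that $\phi_{i,k}\wto\phi_i$ in $L_\infty(\nu_i)$ if and only if $\phi_{i,k}\circ h_i\wto\phi_i\circ h_i$ in $L_\infty(\nu)$. For the same reason, multiplicativity depends only on the law of $\by=(y_1,\ldots,y_N)$ under $\nu$.

\begin{lemma}\label{closure}
A finite measure $\nu$ is multiplicative in each of the following cases:
\begin{itemize}
\item[(i)] $\nu\ll\nu'$ for a multiplicative $\nu'$;
\item[(ii)] $\nu$ is a countable sum of multiplicative measures;
\item[(iii)] the law of $\by$ under $\nu$ is absolutely continuous with respect to a product of probability measures.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $B_i=\{d\nu_i/d\nu_i'>0\}$. Weak$^*$ convergence depends only on the class of null sets, so $1_{B_i}\phi_{i,k}\wto1_{B_i}\phi_i$ in $L_\infty(\nu_i')$. The products of these functions converge in $L_\infty(\nu')$, and hence in $L_\infty(\nu)$. The indicators equal one $\nu$-a.e.

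(ii) The hypothesis on $\phi_{i,k}$ passes to each summand. Add the conclusions by dominated convergence.

(iii) For a product measure, test against products of functions of the separate $y_i$. These span a dense subspace of $L_1$. Now apply (i).
\end{proof}

\begin{lemma}\label{change}
Let $R$ be a countable Borel equivalence relation, and let $s,t$ be random variables with $s\,R\,t$ almost surely. If $\mu(\,\cdot\,|s)$ is almost surely multiplicative, then so is $\mu(\,\cdot\,|t)$.
\end{lemma}

\begin{proof}
Given $s$, the variable $t$ is discrete. Hence $\mu(\,\cdot\,|s,t)\ll\mu(\,\cdot\,|s)$ almost surely, and $\mu(\,\cdot\,|s,t)$ is multiplicative for $(s,t)$ in a Borel set of full measure. Given $t$, the variable $s$ is discrete. Hence $\mu(\,\cdot\,|t)$ is almost surely a countable mixture of measures $\mu(\,\cdot\,|s,t)$ with $(s,t)$ in that set. Apply Lemma~\ref{closure}(ii).
\end{proof}

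\section{Centralized Reduction}

The following theorem is the reduction of \cite{Sal23}, arranged so that the reference measures may vary with the common information.

\begin{theorem}\label{reduction}
Suppose that $x_0$ is common and that $\mu(\,\cdot\,|x_0)$ is almost surely multiplicative. Then the information structure is solvable.
\end{theorem}

\begin{proof}
Write $\mu^a=\mu(\,\cdot\,|x_0=a)$. After replacing $\mu^a$ by a point mass for $a$ in a null set, every $\mu^a$ is multiplicative. By a Borel embedding we may take $\sY_i=[0,1]$. The action set of the coordinator is
\[
\Lambda(a)\triangleq\Bigl\{\theta\in\prod_{i=1}^N\P(\sY_i\times\sU_i):\ \theta_i\text{ has marginal }\mu_i^a\text{ on }\sY_i\Bigr\}.
\]
It is nonempty and weakly compact, and its graph is Borel. By \cite[Proposition 7.27]{BeSh78}, there are disintegrations $\lambda_{\theta_i}(y)(du_i)$ of $\theta_i$ that are jointly Borel in $(\theta_i,y)$. Thus the cost of the coordinator,
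\[
M(a,\theta)\triangleq\int_\sX\int_\sU c(x,\bu)\prod_{i=1}^N\lambda_{\theta_i}(h_i(x))(du_i)\,\mu^a(dx),
\]
is Borel.

We claim that $M(a,\,\cdot\,)$ is lower semi-continuous on $\Lambda(a)$. Let $\theta^k\to\theta$ in $\Lambda(a)$ and $g_i\in C(\sU_i)$. Since continuous functions are dense in $L_1(\mu_i^a)$, we have $\int g_i\,d\lambda_{\theta_i^k}(\cdot)\wto\int g_i\,d\lambda_{\theta_i}(\cdot)$ in $L_\infty(\mu_i^a)$. Multiplicativity now gives continuity of $M(a,\,\cdot\,)$ when $c$ is replaced by $w(x)\prod_ig_i(u_i)$ with $w\in L_1(\mu^a)$. Such functions span a dense subspace of $L_1(\mu^a,C(\sU))$. So continuity holds for every bounded Borel cost that is continuous in $\bu$. An admissible cost is the increasing limit of the costs
\[
c_m(x,\bu)=m\wedge\min_{\bu'}\bigl(c(x,\bu')+m\,d(\bu,\bu')\bigr),
\]
which are of this kind by (T2). This proves the claim.

By (T2), $M$ has a Borel minimizer $\theta^*(a)$. Write $x_0=t_i(y_i)$ almost surely, and put $\gamma_i^*(y)=\lambda_{\theta_i^*(t_i(y))}(y)$. Then
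\[
J(\underline\gamma^*)=\cE\Bigl[\min_{\theta\in\Lambda(x_0)}M(x_0,\theta)\Bigr].
\]
For any policy $\underline\gamma$, the conditional cost given $x_0=a$ is $M(a,\theta)$ with $\theta_i=\mu_i^a\otimes\gamma_i$. Hence $\underline\gamma^*$ is optimal.
\end{proof}

By Lemma~\ref{closure}(iii) and Remark~\ref{basic}, this contains the existence theorem of \cite{Sal23}, without its continuity assumption on the channels. Conversely, suppose that $M(a,\,\cdot\,)$ is continuous for all bounded costs with binary actions. The costs $1+w(x)\prod_iu_i$, with $|w|\leq1$, then show that $\mu^a$ is multiplicative. So the hypothesis of Theorem~\ref{reduction} says exactly that the problem of the coordinator is continuous in the $w^*$-topology on policies.

\section{A Necessary and Sufficient Condition}

The next result applies to every information structure.

\begin{theorem}\label{necessity}
If every parity cost admits an optimal policy, then all readings are reconcilable.
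\end{theorem}

The proof enlarges the set on which the agents agree until it has full measure. Existence of optimal policies is what allows us to pass to the limit. Fix readings $s_1,\ldots,s_N$, and identify $\sS$ with a Borel subset of $[0,1]$.

\begin{lemma}\label{enlarge}
If the readings are reconcilable on $E$ and $\mu(E)<1$, then they are reconcilable on a set $E'\supset E$ with $\mu(E')>\mu(E)$.
\end{lemma}

\begin{proof}
Let $t_1,\ldots,t_N$ reconcile the readings on $E$. By (T1), $R$ is a countable union of graphs of Borel maps $\sS\to\sS$; partial maps can be extended by the identity. There are only countably many choices for the data below, so there is a Borel set $F\subset\sX\setminus E$ of positive measure on which the following hold:
\begin{itemize}
\item $t_1=g_i(t_i)$ for all $i$, where $g_1,\ldots,g_N$ are fixed Borel maps with graphs in $R$;
\item the partition of $\{1,\ldots,N\}$ according to equality of the values $t_i$ is fixed;
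\item for a fixed set $K$ containing one index from each block, the values $t_j$, $j\in K$, lie in fixed, pairwise disjoint intervals $I_j$ with rational endpoints.
\end{itemize}
Define $\psi=g_j$ on $I_j\cap\sS$ for $j\in K$, and let $\psi$ be the identity elsewhere. Its graph lies in $R$. The variables $\psi(t_i)$ still agree a.e.\ on $E$. On $F$, if $i$ is in the block of $j\in K$, then $\psi(t_i)=g_j(t_j)=t_1$. So we may take $E'=E\cup F$.
\end{proof}

\begin{lemma}\label{union}
Suppose that every parity cost admits an optimal policy. If the readings are reconcilable on each of the sets $E_1\subset E_2\subset\cdots$, then they are reconcilable on $E=\bigcup_nE_n$.
\end{lemma}

\begin{proof}
We may assume that $\mu(E)>0$. Put $\nu=\mu(\,\cdot\,|E)$.

\emph{Step 1: approximately common events are close to common events.}
Let $G$ be the group of tuples $a=(a_1,\ldots,a_N)$, where $a_i:\sY_i\to\{\pm1\}$ is Borel and is taken modulo $\nu_i$-null sets. Let $H$ be the group of Borel maps $\sX\to\{\pm1\}^{N-1}$ modulo $\nu$-null sets. Both are Polish groups under pointwise multiplication and convergence in probability. The map
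\[
\partial:G\to H,\qquad\partial a=(a_1a_2,\ldots,a_1a_N),
\]
is a continuous homomorphism. If $\sigma$ is in the closure of $\partial G$, the cost \eqref{parity} has infimum zero. A deterministic optimal policy $a$ then satisfies $\partial a=\sigma$. Hence $\partial G$ is closed, and $\partial$ is open onto it by (T3).

Consequently, for every $\varepsilon>0$ there is $\delta>0$ with the following property. If $\nu(\partial a\neq1)<\delta$, then $\partial a=\partial a'$ for some $a'$ with $\nu(a_1'\neq1)<\varepsilon$. Taking $b=aa'$, we obtain
\begin{equation}\label{stable}
\nu(\partial a\neq1)<\delta\quad\Longrightarrow\quad\nu(a_1\neq b_1)<\varepsilon\ \text{ for some }b\in\ker\partial.
\end{equation}

Choose a dense sequence $(b^k)$ in $\ker\partial$, and put $w_i=(b_i^k)_{k\geq1}$. Then $w_1=\cdots=w_N$ $\nu$-a.s., and we write $w=w_1$. For every $b\in\ker\partial$, the variable $b_1$ is a limit in probability of coordinates of $w$. So it is $\nu$-a.s.\ a function of $w$.

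\emph{Step 2: the reading $s_1$ is discrete given $w$.}
Write $\nu^\omega=\nu(\,\cdot\,|w=\omega)$, and define the Borel sets
\[
A=\{(\omega,r):\nu^\omega(s_1=r)>0\},\qquad B=\{x\in\sX:(w,s_1)\notin A\}.
\]
We show that $\nu(B)=0$. Fix $\varepsilon>0$, take $\delta$ from \eqref{stable}, and choose $n$ with $\nu(E\setminus E_n)<\delta$. Let $t_1,\ldots,t_N$ reconcile the readings on $E_n$.

For almost every $\omega$, we have $\nu^\omega(B\cap\{s_1=r\})=0$ for all $r$. Since $t_1\,R\,s_1$ and $R$ is countable, also $\nu^\omega(B\cap\{t_1=r\})=0$ for all $r$. Thus $r\mapsto\nu^\omega(B\cap\{t_1\leq r\})$ is continuous. Let $m(\omega)$ be the least $r\in[0,1]$ at which it reaches $\frac12\nu^\omega(B)$. This defines a Borel function $m$. Put
\[
a_i=\begin{cases}+1&\text{if }t_i\leq m(w_i),\\-1&\text{otherwise.}\end{cases}
\]
Each $a_i$ is a function of $y_i$, and the $a_i$ agree a.e.\ on $E_n$. By \eqref{stable}, $a_1$ differs from a $\{\pm1\}$-valued function of $w$ with probability less than $\varepsilon$. But given $w$ and the event $B$, the sign $a_1$ is uniformly distributed. That probability is therefore at least $\frac12\nu(B)$. As $\varepsilon$ was arbitrary, $\nu(B)=0$.

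\emph{Step 3: choice of a common point.}
By (T1), $A$ is covered by the graphs of Borel maps $e_1,e_2,\ldots$ into $\sS$. Define $t_i^*(y)=e_k(w_i(y))$, where $k$ is the least index with $e_k(w_i(y))\,R\,s_i(y)$. If there is no such index, put $t_i^*(y)=s_i(y)$. Almost everywhere on $E$, the $w_i$ coincide, the $s_i$ are equivalent, and $s_1=e_k(w)$ for some $k$. So all agents find the same index, and $t_1^*=\cdots=t_N^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{necessity}]
Let $\mathcal E$ be the family of Borel sets on which the readings are reconcilable. Start with $E_1=\emptyset$. Given $E_n$, choose $E_{n+1}\in\mathcal E$ containing $E_n$ with
\[
\mu(E_{n+1})\geq\sup\{\mu(E'):E_n\subset E'\in\mathcal E\}-1/n.
\]
The union $E$ belongs to $\mathcal E$ by Lemma~\ref{union}. Any $E'\in\mathcal E$ containing $E$ satisfies $\mu(E')\leq\mu(E)+1/n$ for all $n$. Hence $\mu(E)=1$ by Lemma~\ref{enlarge}.
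\end{proof}

We now specify the class of models in which this necessary condition is also sufficient.

\begin{assumption}\label{ambiguous}
There are readings $s_1,\ldots,s_N$ such that $\mu(\,\cdot\,|s_1)$ is almost surely multiplicative.
\end{assumption}

By Lemma~\ref{change}, it is enough to check multiplicativity given any one random variable that is almost surely equivalent to the readings. The model of \cite{Sal23} satisfies the assumption with $s_i=x_0$. So does every model in which the $h_i$ are countable-to-one: let $R$ be the relation on $\sS=\sX$ generated by the fibres, let $s_i$ be a Borel section of $h_i$, and condition on $x$.

\begin{theorem}\label{main}
Under Assumption~\ref{ambiguous}, the following are equivalent.
\begin{itemize}
\item[(a)] The information structure is solvable.
\item[(b)] Every parity cost admits an optimal policy.
\item[(c)] The readings $s_1,\ldots,s_N$ are reconcilable.
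\item[(d)] There is a common random variable $x_0$ such that $\mu(\,\cdot\,|x_0)$ is almost surely multiplicative.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Theorem~\ref{necessity}. Under (c), the variable $x_0=t_1(y_1)$ is common and equivalent to $s_1$, so Lemma~\ref{change} gives (d). Finally, (d) implies (a) by Theorem~\ref{reduction}.
\end{proof}

As a first application, let the shared observation of \cite{Sal23} reach each agent with a discrete distortion.

\begin{corollary}\label{group}
Let a countable group $\Gamma$ act on the range of a random variable $z$ by Borel maps that preserve its law. Let $y_i=(g_iz,\eta_i)$, where $g_i$ is a random element of $\Gamma$ and $\eta_i$ is a private signal. Suppose that the law of $(z,g_1,\eta_1,\ldots,g_N,\eta_N)$ is equivalent to the product of its marginals, and that the support of $g_1$ contains the identity and generates $\Gamma$. Then the structure is solvable if and only if the orbit $\Gamma z$ is almost surely finite.
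\end{corollary}

\begin{proof}
Take $s_i=g_iz$, with $R$ the orbit relation. The observations are dominated given $z$, so Assumption~\ref{ambiguous} holds. If the orbits are finite, each agent can choose the least point of the orbit in a fixed Borel linear order.

Conversely, suppose that $t_1(g_1z,\eta_1)=t_2(g_2z,\eta_2)\in\Gamma z$ almost surely. Under the product law the two sides are independent given $z$, so both equal a Borel function $\tau(z)$. Comparing the value $g_1=1$ with the other values gives $\tau(gz)=\tau(z)$ almost surely, for generators $g$ and hence for all $g\in\Gamma$. So $D=\{z:\tau(z)=z\}$ meets almost every orbit exactly once. Let $D_\infty$ be the part of $D$ in infinite orbits. Enumerating these orbits produces infinitely many disjoint sets, each obtained from $D_\infty$ by a piecewise translation and hence of the same measure. Therefore $D_\infty$ is null, and so is $\Gamma D_\infty$.
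\end{proof}

For instance, let $z$ be a two-sided sequence of fair bits, and let each agent receive it with an independent, unobserved delay of one step with probability $p<1$. The team is solvable for $p=0$, and it is not solvable for any $p\in(0,1)$.

\section{Teams with Analytic Observations}

Throughout this section, $\sX$ is a connected real-analytic manifold, and $\mu$ has a Borel density with respect to a smooth volume. Each $h_i$ is a real-analytic map into a manifold $\sY_i$ and is a submersion at some point.

\subsection{Local Common Information}

Write $h_{<i}=(h_1,\ldots,h_{i-1})$, and consider the open set on which all the maps $h_i$ and $h_{<i}$ have their maximal rank. For $x$ in this set, let $L_x\subset T_x\sX$ be spanned by the local vector fields tangent to one of $\ker dh_1,\ldots,\ker dh_N$ and by their iterated Lie brackets. For $i\geq2$, define $L^i_x\subset L_x$ in the same way from the two distributions $\ker dh_i$ and $\ker dh_{<i}$. Let $\sX^\circ$ be the subset on which $L$ and all $L^i$ also have their maximal dimension.

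On a small connected chart, Cramer's rule gives analytic vector fields that span each of these kernels wherever the rank is maximal. Their brackets are analytic on the whole chart. All the rank conditions are therefore given by the nonvanishing of analytic minors, and the generic ranks agree on overlapping charts. It follows that $\sX\setminus\sX^\circ$ is locally the common zero set of a family of analytic functions that are not all zero. So $\sX^\circ$ is open and has full measure.

By the Frobenius theorem, $L$ defines an analytic foliation of $\sX^\circ$. Let $\ell$ be its codimension. A function is constant along the leaves exactly when it is locally a function of each $y_i$. Thus $\ell$ counts the quantities that are \emph{locally} common. A \emph{plaque} is a slice of a foliation chart along the leaves.

\begin{assumption}\label{bracket}
$L^i=L$ on $\sX^\circ$ for $i=2,\ldots,N$.
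\end{assumption}

This always holds for two agents. In general it says that whatever Agent~$i$ locally shares with the earlier agents taken together is locally known to every agent.

\begin{assumption}\label{consistent}
For every $i$, if $x,x'\in\sX^\circ$ and $h_i(x)=h_i(x')$, then $dh_i(L_x)=dh_i(L_{x'})$.
\end{assumption}

This says that an agent can tell from its observation which functions of that observation are locally common.

\begin{lemma}\label{automatic}
The condition in Assumption~\ref{consistent} holds for Agent~$i$ if $\ell=0$, if $\ell=\dim\sY_i$, or if the fibres of $h_i$ in $\sX$ are connected. In particular, it holds if $\dim\sY_i=1$.
\end{lemma}

\begin{proof}
Since $\ker dh_i\subset L$, the space $W_x=dh_i(L_x)$ has codimension $\ell$. This settles the first two cases, and hence the scalar case.

Now suppose that the fibres are connected. The transverse coordinates of the foliation factor locally through $h_i$, so $W_x$ is locally constant along each fibre within $\sX^\circ$. Let $F$ be a fibre over a regular value that meets $\sX^\circ$. It is a connected analytic manifold, so $F\cap\sX^\circ$ is dense in $F$. Let $O\subset F$ be connected, open, and contained in one of the charts above. On $O\cap\sX^\circ$, the space $W_x$ is spanned by vectors $dh_i(X_k(x))$ that are analytic on all of $O$. They lie in one fixed subspace of codimension $\ell$ on an open part of $O$, and hence on all of $O$. So $W_x$ extends to a locally constant function on $F$, which must be constant.

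For arbitrary $x,x'\in\sX^\circ$ in one fibre, take local sections of $h_i$ through $x$ and $x'$. Regular values are dense by Sard's theorem, so $W_x=W_{x'}$ by continuity.
\end{proof}

\subsection{Multiplicativity on the Leaves}

\begin{lemma}\label{radon}
Let $f,g$ be analytic maps of constant rank on an analytic manifold $P$. Suppose that the vector fields tangent to $\ker df$ or to $\ker dg$, together with their iterated brackets, span $TP$ at every point. Let $F_k$ and $G_k$ be Borel functions of $f$ and of $g$, respectively, bounded by one. If $F_k\wto0$ in $L_\infty(P)$, then $F_kG_k\wto0$ in $L_\infty(P)$.
\end{lemma}

\begin{proof}
Let $n=\dim P$. The case $n=0$ is trivial. Fix $p\in P$. It suffices to find a relatively compact neighborhood $W_0$ of $p$ such that $\int_WF_kG_k\to0$ for every nonempty open $W\subset W_0$, because the indicators of such sets span a dense subspace of $L_1(P)$. By the rank theorem we may shrink $P$ and assume that $f$ and $g$ are submersions.

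Let $C$ be the set of chains $(x^0,\ldots,x^{2n})\in P^{2n+1}$ with
\[
g(x^{j-1})=g(x^j)\ \text{ for odd }j,\qquad f(x^{j-1})=f(x^j)\ \text{ for even }j.
\]
This is an iterated fibre product of submersions, and hence an analytic manifold. Let $C_0$ be the component of $(p,\ldots,p)$. We claim that the endpoint map $e=(x^0,x^{2n}):C_0\to P\times P$ is a submersion almost everywhere.

Fix frames for the two kernels near $p$. Following \cite{Kre74}, we choose fields $X_1,\ldots,X_n$ from these frames so that, for each $j$, the map
\[
\Phi_j(q,\tau)=e^{\tau_jX_j}\cdots e^{\tau_1X_1}q
\]
has rank $j$ in $\tau$ at some point $(p,\tau)$, with $\tau$ in any prescribed neighborhood of zero. Suppose this has been done for some $j$ with $0\leq j<n$. The image of a small neighborhood of $\tau$ is a submanifold of dimension $j$. If all the frame fields were tangent to it, so would be all their brackets, contrary to the hypothesis. Move $\tau$ slightly to a point where some frame field $X_{j+1}$ is not tangent, and put $\tau_{j+1}=0$. This completes the induction.

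Each flow step preserves $f$ or $g$. Pad it with a constant step, so that it becomes a step preserving $g$ followed by a step preserving $f$. This defines a smooth map from a connected neighborhood of $(p,0)$ into $C_0$. Its composition with $e$ is $(q,\tau)\mapsto(q,\Phi_n(q,\tau))$, which has rank $2n$ somewhere. So $e$ is a submersion at one point of $C_0$, and the claim follows by analyticity.

Choose $W_0$ so small that $C\cap W_0^{2n+1}\subset C_0$. Let $\nu$ be the normalized volume on a nonempty open set $W\subset W_0$. Draw $x^0$ from $\nu$. Then draw $x^j$ from $\nu$ conditioned on the value $g(x^{j-1})$ for odd $j$, and on the value $f(x^{j-1})$ for even $j$. Each conditional law has a density on its fibre, so the chain has a density on $C_0$. By the claim, $(x^0,x^{2n})$ has a density $K\in L_1(\nu\otimes\nu)$.

Let $\Pi_f$ and $\Pi_g$ be the conditional expectations given $f$ and $g$ in $L_2(\nu)$. The operator $Q=\Pi_f\Pi_g\Pi_f$ is a positive semidefinite contraction, and $\Pi_fF_k=F_k$. Therefore
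\[
\langle Q^nF_k,F_k\rangle=\cE\bigl[F_k(x^0)F_k(x^{2n})\bigr]=\int K\,(F_k\otimes F_k)\,d(\nu\otimes\nu)\longrightarrow0,
\]
as one sees by approximating $K$ by sums of products. By the spectral theorem and H\"older's inequality,
\[
|\langle F_k,G_k\rangle|^2\leq\|\Pi_gF_k\|^2=\langle QF_k,F_k\rangle\leq\langle Q^nF_k,F_k\rangle^{1/n}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{lemma}\label{plaque}
Under Assumption~\ref{bracket}, every finite measure that has a density on a plaque is multiplicative.
\end{lemma}

\begin{proof}
By Lemma~\ref{closure}(i), we may assume that the measure is equivalent to the volume of the plaque $P$. Let $\phi_{i,k}\circ h_i\wto\phi_i\circ h_i$ on $P$ for all $i$. Put $\Psi_{i,k}=\prod_{j\leq i}\phi_{j,k}\circ h_j$, so that for $i\geq2$,
\[
\Psi_{i,k}=\Psi_{i-1,k}\,\bigl((\phi_{i,k}-\phi_i)\circ h_i\bigr)+\Psi_{i-1,k}\,(\phi_i\circ h_i).
\]
The kernels of $dh_i$ and $dh_{<i}$ are tangent to $P$, have constant rank, and generate $L^i=TP$. Lemma~\ref{radon}, with $f=h_i$ and $g=h_{<i}$, shows that the first term tends to zero. The second term has the required limit by induction on $i$.
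\end{proof}

This already gives an existence theorem whose hypotheses can be checked by differentiation.

\begin{corollary}\label{global}
Let Assumption~\ref{bracket} hold. Suppose that $\ell=0$, or more generally that some analytic map $\kappa$ on $\sX$ of generic rank $\ell$ is a Borel function of each $y_i$. Then the structure is solvable for every density.
\end{corollary}

\begin{proof}
If $\ell=0$, take $\kappa$ constant. We have $L\subset\ker d\kappa$, with equality on an open set of full measure. The level sets of $\kappa$ in this set are countable unions of plaques, on which $\mu(\,\cdot\,|\kappa)$ has densities by Fubini's theorem. Apply Lemma~\ref{plaque}, Lemma~\ref{closure}(ii) and Theorem~\ref{reduction}.
\end{proof}

\subsection{The Common Knowledge Criterion}

For $x,x'\in\sX^\circ$, write $x\approx x'$ if they are joined by a finite chain in $\sX^\circ$ in which any two consecutive states give some agent the same observation. The classes of $\approx$ are the common knowledge components of \cite{Aum76}.

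\begin{theorem}\label{analytic}
In the analytic setting of this section, suppose that Assumptions~\ref{bracket} and~\ref{consistent} hold. Then Assumption~\ref{ambiguous} holds, so conditions \emph{(a)}, \emph{(b)} and \emph{(d)} of Theorem~\ref{main} are equivalent. They are implied by the following condition.
\begin{itemize}
\item[(e)] There are a Borel set $\sX'\subset\sX^\circ$ with $\mu(\sX')=1$ and a Borel function $\kappa:\sX'\to[0,1]$ such that, for $x,x'\in\sX'$,
\[
x\approx x'\iff\kappa(x)=\kappa(x').
\]
\end{itemize}
If the density of $\mu$ is positive almost everywhere, they are equivalent to \emph{(e)}. In that case \emph{(b)} implies \emph{(e)} even without Assumption~\ref{bracket}.
\end{theorem}

\begin{proof}
\emph{Step 1: the classes of $\approx$.}
Each relation $\{h_i(x)=h_i(x')\}$ on $\sX^\circ$ is $\sigma$-compact, and compositions of $\sigma$-compact relations are $\sigma$-compact. So $\approx$ is Borel. By Chow's theorem, any two points of a leaf are joined by finitely many arcs, each lying in a fibre of some $h_i$. So every leaf lies in one class.

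Locally, the foliation is the pull-back under $h_i$ of a foliation of an open subset of $\sY_i$. By Assumption~\ref{consistent}, these local foliations agree on overlaps, and they define a foliation of $h_i(\sX^\circ)$. The map $h_i$ sends each leaf into a leaf. The preimage in $\sX^\circ$ of a leaf is a second countable integral manifold of $L$, and hence a countable union of leaves. By induction on the length of a chain, every class of $\approx$ is a countable union of leaves.

\emph{Step 2: construction of the readings.}
Cover $\sX^\circ$ by countably many foliation charts $V_\alpha\cong(-1,1)^\ell\times(-1,1)^{\dim\sX-\ell}$, with transversals $T_\alpha\cong(-1,1)^\ell\times\{0\}$. Put $\sS=\bigcup_\alpha T_\alpha$, and let $R$ be the restriction of $\approx$ to $\sS$. A leaf meets each $T_\alpha$ in countably many points, so $R$ is a countable Borel equivalence relation.

For $x\in\sX^\circ$, let $\alpha(x)$ be the first index with $x\in V_\alpha$, and let $\zeta(x)$ be the point of $T_{\alpha(x)}$ on the plaque of $x$. Then $\zeta(x)\approx x$. By patching local sections, choose a Borel right inverse $\rho_i$ of $h_i:\sX^\circ\to h_i(\sX^\circ)$. Put $s_i=\zeta\circ\rho_i$, extended by a constant to the rest of $\sY_i$. Then
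\begin{equation}\label{same}
s_i(h_i(x))\approx x\approx\zeta(x)\qquad(x\in\sX^\circ),
\end{equation}
so the $s_i$ are readings. Assumption~\ref{bracket} has not been used so far.

By Fubini's theorem, $\mu(\,\cdot\,|\alpha,\zeta)$ almost surely has a density on a plaque. By Lemmas~\ref{plaque} and~\ref{closure}(ii), $\mu(\,\cdot\,|\zeta)$ is almost surely multiplicative. Lemma~\ref{change} and \eqref{same} now give Assumption~\ref{ambiguous}.

\emph{Step 3: condition \emph{(e)} implies reconcilability.}
The function $\kappa$ is constant on the fibres of $h_i$ within $\sX'$. So $\kappa=\kappa_i(y_i)$ almost surely, where $\kappa_i(y_i)=\cE[\kappa|y_i]$. By (e) and \eqref{same}, the conditional law of $s_1$ given $\kappa$ is carried by the countable set of points of $\sS$ equivalent to $x$. Use (T1) to select an atom $\chi(\kappa)$ of this law in a Borel way. Put $t_i=\chi\circ\kappa_i$ where this point is equivalent to $s_i$, and $t_i=s_i$ elsewhere. Then $t_i=\chi(\kappa)$ almost surely for all $i$.

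\emph{Step 4: for a positive density, \emph{(b)} implies \emph{(e)}.}
By Theorem~\ref{necessity}, some $t_1,\ldots,t_N$ reconcile the readings of Step~2. Fix a Borel injection $\iota:\sS\to[0,1]$, and put $\kappa_i=\iota\circ t_i$ and $\kappa=\kappa_1\circ h_1$. Since the density is positive, $\kappa=\kappa_i\circ h_i$ outside a set of zero volume, for every $i$.

Recall that a function has \emph{approximate limit} $r$ at a point if, for every $\varepsilon>0$, the set where it differs from $r$ by more than $\varepsilon$ has Lebesgue density zero at that point. This notion is unaffected by changes of chart and by changes on null sets. Near $x\in\sX^\circ$, choose coordinates in which $h_i$ is a projection, and compute densities on cubes. We find that $\kappa$ has approximate limit $r$ at $x$ if and only if $\kappa_i$ has approximate limit $r$ at $h_i(x)$. Hence the existence and the value of the approximate limit of $\kappa$ are constant on each class of $\approx$.

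By the Lebesgue density theorem, there is a Borel set $\sX'\subset\sX^\circ$ of full measure on which this limit exists and equals $\kappa$. So $x\approx x'$ implies $\kappa(x)=\kappa(x')$ for $x,x'\in\sX'$. Conversely, if $\kappa(x)=\kappa(x')$, then $x\approx t_1(h_1(x))=t_1(h_1(x'))\approx x'$.
\end{proof}

\begin{corollary}\label{lie}
Let $x$ have a positive density on a connected Lie group $G$. Let two agents observe the cosets $xK_1$ and $xK_2$, where the closed subgroups $K_1,K_2$ are both connected or both discrete. The structure is solvable if and only if the subgroup $H$ generated by $K_1$ and $K_2$ is closed.
\end{corollary}

\begin{proof}
By homogeneity, $\sX^\circ=G$. Assumption~\ref{consistent} holds by Lemma~\ref{automatic}, and the classes of $\approx$ are the cosets $xH$. If $H$ is closed, the quotient map to $G/H$, followed by a Borel injection into $[0,1]$, gives (e).

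Conversely, assume (e). For each $h\in H$, we have $\kappa(xh)=\kappa(x)$ for almost every $x$. By continuity of translations in $L_{1,\mathrm{loc}}$, the same holds for each $h$ in the closure of $H$. Choosing such an $x$ with $x,xh\in\sX'$ gives $h\in H$.
\end{proof}

For example, let $G=\R\times\T^2$, $K_1=\R\times\{0\}$ and $K_2=\{(r,r,\beta r):r\in\R\}$. The agents see one trajectory of a linear flow on the torus at two times separated by an unknown continuous lag. Their beliefs have no atoms, and the team is solvable exactly when $\beta$ is rational.

\subsection{Examples}

\begin{example}[A singular solvable team]
Let $\sX$ consist of the tuples $(a_1,\ldots,a_N)\in(\R^2)^N$ with $|a_i-a_{i-1}|=1$, and let $y_i=a_i$. A local function annihilated by $L^i$ has the form $\phi(a_i)$, with $\nabla\phi(a_i)$ parallel to $a_i-a_{i-1}$. This direction can be varied while $a_i$ is fixed, so $\phi$ is constant. Hence $L^i=T\sX$ on $\sX^\circ$ for all $i$. By Corollary~\ref{global}, the team is solvable for every density on $\sX$.

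The law of $\by$ is singular with respect to the product of its marginals. Conditioning does not remove this singularity, because every common variable is discrete. Indeed, $\mu$ is multiplicative, whereas a continuous part of a common variable would give common functions $r_k\wto0$ with $r_k^2$ equal to a fixed nonzero indicator.
\end{example}

\begin{example}[Two range sensors]
Let $x$ be uniform on $\R/2\pi\mathbb Z$, and let $y_1=\cos x$ and $y_2=\cos(x-\alpha)$. These are equivalent to the distances from a point on a circle to two sensors on that circle. If $\alpha/\pi$ is rational, the classes of $\approx$ are finite, and the team is solvable by Theorem~\ref{analytic}.

If $\alpha/\pi$ is irrational, there is no optimal policy for the analytic cost
\[
c(x,u_1,u_2)=1-u_1u_2\sin x,\qquad u_i\in\{\pm1\}.
\]
To see this, take $u_1=\operatorname{sgn}(\sin x\sin nx)$ and $u_2=\operatorname{sgn}\cos(n(x-\alpha))$ along a sequence with $n\alpha\to\pi/2$ modulo $2\pi$. The cost tends to the lower bound $1-\cE|\sin x|$. Attaining this bound requires $u_1u_2=\operatorname{sgn}\sin x$ almost everywhere. Since $u_1$ is even and $u_2$ is symmetric about $\alpha$, this gives $u_2(x+2\alpha)=-u_2(x)$. Then $u_2$ is invariant under the ergodic rotation by $4\alpha$, so it is constant, a contradiction.
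\end{example}

\begin{example}[Assumption~\ref{consistent} cannot be dropped]\label{sharp}
Let $x=(a,b)$ be uniform on $(0,1)^2$, and let $y_1=(a+b,ab)$ and $y_2=a$. Agent~1 knows the unordered pair $\{a,b\}$. There is a single class of $\approx$, so (e) holds. Let $u_1=(v_-,v_+)\in\{\pm1\}^2$ and $u_2\in\{\pm1\}$, and take
\[
c=1+\min(a,b)\,v_-v_++4\cdot1\{u_2\neq v_{\operatorname{sgn}(a-b)}\}.
\]
Against $u_2=f(a)$, the best response is $v_-=f(\min(a,b))$ and $v_+=f(\max(a,b))$, since any deviation adds at least $2$ to the expected penalty and saves less than $2$. The resulting cost is
\[
1+\int_0^1\Bigl(\int_r^1f(a)\,da\Bigr)^2dr.
\]
Its infimum over $f:(0,1)\to\{\pm1\}$ is $1$, and it is not attained.
\end{example}

\section{Dynamic Teams with One-Step Delayed Sharing}

Fix an information structure $(\mu,h_1,\ldots,h_N)$, a finite horizon $T$, and compact metric action spaces. Given the past, the state $x^t$ has a density $p_t(x^t|x^{<t},\bu^{<t})$ with respect to $\mu$. At time $t$, Agent~$i$ knows $y_i^t=h_i(x^t)$ together with all earlier observations and actions $(\by^{<t},\bu^{<t})$. The cost $c(x^{\leq T},\bu^{\leq T})\geq0$ and the densities $p_t$ are Borel and lower semi-continuous in the actions.

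\begin{theorem}\label{dynamic}
Under Assumption~\ref{ambiguous}, every dynamic team of this form has an optimal policy if and only if the readings are reconcilable.
\end{theorem}

\begin{proof}
Necessity is the case $T=1$, $p_1=1$ of Theorem~\ref{main}. For sufficiency, take $x_0$ as in Theorem~\ref{main}(d). By the static reduction of \cite{Wit88}, we may make the states independent with law $\mu$ and replace $c$ by $\tilde c=c\prod_tp_t$. Put
\[
V_T(\by^{\leq T},\bu^{\leq T})=\int\tilde c\ \prod_{t=1}^T\mu(dx^t|\by^t).
\]
This function is Borel, and it is lower semi-continuous in the actions by Fatou's lemma.

Suppose that $V_t$ has these two properties. Apply the proof of Theorem~\ref{reduction} to the cost $V_t$, treating $(\by^{<t},\bu^{<t})$ as a parameter. The function $M$ is jointly Borel. It is jointly lower semi-continuous in $(\bu^{<t},\theta)$, because $\bu^{<t}$ can be appended to the action of Agent~1 as a constant component. Its minimum over the compact set $\Lambda(a)$ is therefore lower semi-continuous in $\bu^{<t}$. By (T2), the minimum and a minimizer are jointly Borel. Let $V_{t-1}$ be the integral of this minimum with respect to the law of $x_0$. By Fatou's lemma, it again has the two properties.

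Under the reduced law, every policy satisfies $\cE[V_t|\by^{<t},\bu^{<t}]\geq V_{t-1}$. The policy built from the minimizers gives equality for all $t$, and so it is optimal.
\end{proof}

\section{Conclusion}

For teams satisfying Assumption~\ref{ambiguous}, optimal policies exist for all admissible costs exactly when the agents can turn their ambiguous readings into a common one. This is also exactly when the common information approach applies. For analytic observations satisfying Assumptions~\ref{bracket} and~\ref{consistent}, with a positive density, the condition is that common knowledge be generated by a random variable. In these models, singularity of the observation law is by itself no obstacle to existence.

We have not classified all analytic teams. Example~\ref{sharp} shows that a different obstruction appears when Assumption~\ref{consistent} fails. When only Assumption~\ref{bracket} fails, condition (e) remains necessary for a positive density, but we have no matching sufficient condition.

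\begin{thebibliography}{99}

\bibitem{Aum76} R.~J. Aumann, Agreeing to disagree, \emph{Ann. Statist.} 4 (1976), 1236--1239.

\bibitem{BeKe96} H. Becker and A.~S. Kechris, \emph{The Descriptive Set Theory of Polish Group Actions}, Cambridge University Press, 1996.

\bibitem{BeSh78} D.~P. Bertsekas and S.~E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press, 1978.

\bibitem{BrPu73} L.~D. Brown and R. Purves, Measurable selections of extrema, \emph{Ann. Statist.} 1 (1973), 902--912.

\bibitem{CNSW99} M. Christ, A. Nagel, E.~M. Stein and S. Wainger, Singular and maximal Radon transforms: analysis and geometry, \emph{Ann. of Math.} 150 (1999), 489--577.

\bibitem{GYBL15} A. Gupta, S. Y\"uksel, T. Ba\c{s}ar and C. Langbort, On the existence of optimal policies for a class of static and sequential dynamic teams, \emph{SIAM J. Control Optim.} 53 (2015), 1681--1712.

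\bibitem{HeLe17} Z. Hellman and Y.~J. Levy, Bayesian games with a continuum of states, \emph{Theoret. Econ.} 12 (2017), 1089--1120.

\bibitem{Kec95} A.~S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Kre74} A.~J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, \emph{SIAM J. Control} 12 (1974), 43--52.

\bibitem{Mar55} J. Marschak, Elements for a theory of teams, \emph{Management Sci.} 1 (1955), 127--137.

\bibitem{MiWe85} P.~R. Milgrom and R.~J. Weber, Distributional strategies for games with incomplete information, \emph{Math. Oper. Res.} 10 (1985), 619--632.

\bibitem{NMT13} A. Nayyar, A. Mahajan and D. Teneketzis, Decentralized stochastic control with partial history sharing: a common information approach, \emph{IEEE Trans. Automat. Control} 58 (2013), 1644--1658.

\bibitem{Rad62} R. Radner, Team decision problems, \emph{Ann. Math. Statist.} 33 (1962), 857--881.

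\bibitem{Sal20} N. Saldi, A topology for team policies and existence of optimal team policies in stochastic team theory, \emph{IEEE Trans. Automat. Control} 65 (2020), 310--317.

\bibitem{Sal23} N. Saldi, Common information approach for static team problems with Polish spaces and existence of optimal policies, arXiv:2309.07571, 2023.

\bibitem{SaYu22} N. Saldi and S. Y\"uksel, Geometry of information structures, strategic measures and associated stochastic control topologies, \emph{Probab. Surv.} 19 (2022), 450--532.

\bibitem{Sch80} K. Schmidt, Asymptotically invariant sequences and an action of $SL(2,\mathbb Z)$ on the 2-sphere, \emph{Israel J. Math.} 37 (1980), 193--208.

\bibitem{Wit88} H.~S. Witsenhausen, Equivalent stochastic control problems, \emph{Math. Control Signals Systems} 1 (1988), 3--11.

\bibitem{Yuk20} S. Y\"uksel, A universal dynamic program and refined existence results for decentralized stochastic control, \emph{SIAM J. Control Optim.} 58 (2020), 2711--2739.

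\bibitem{YuSa17} S. Y\"uksel and N. Saldi, Convex analysis in decentralized stochastic control, strategic measures, and optimal solutions, \emph{SIAM J. Control Optim.} 55 (2017), 1--28.

\end{thebibliography}

\end{document}
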